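# A Direct Proof of Lax Formulae for Two Classes of State-Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Lee and Tomlin's Lax formulae for minimizing the largest, or the smallest, cost along a state-constrained trajectory. Under uniform Lipschitz and boundedness assumptions, each problem and its Lax formula are shown to have the same augmented value function. The proof uses the definition of the convex conjugate, Gronwall's inequality, and the Arzelà–Ascoli theorem. It needs no convexity hypothesis and no viscosity theory. The constrained optimal values also agree if velocities and stage costs jointly form a compact convex set, or if the constraint is imposed with a vanishing tolerance. An example shows that separate convexity, the literal hypothesis of the original statement, does not suffice for the exactly constrained values to agree.

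## I. Introduction

This paper gives a direct proof of the three Lax formulae of Lee and Tomlin [1, Theorems 4–6], with one necessary correction. The formulae concern state-constrained problems in which the cost is evaluated at its worst time, or at its best time. A Lax formula replaces the control by the negative velocity, and the stage cost by the convex conjugate $H^*$ of the Hamiltonian. The new problem can be convex when the given one is not. Two kinds of identities are asserted in [1]: $V\equiv W$ for the augmented value functions of the given and new problems, and $\vartheta=\varphi$ for their constrained optimal values.

Bardi and Evans [2] studied the classical formulae, for state-independent Hamiltonians, as viscosity solutions of Hamilton–Jacobi (HJ) equations. Altarovici et al. [3] handled state constraints through an augmented value function, and Lee and Tomlin developed this method for the two classes considered here [4]. They also gave Lax formulae for fixed-horizon problems [5] and for reachability problems [6].

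Earlier derivations follow two routes. The first shows that two functions solve the same HJ equation and invokes uniqueness. This is the route of [1], where the Hamiltonians agree only on a half-space, so the sub- and superdifferentials of $V$ must also be located. Kim and Yang [7] give a short derivation of this kind for a fixed horizon under an inward-pointing condition. The second route writes $H^*$ as a convex combination of stage costs and switches rapidly among the corresponding controls. It is used in [5], whose approximation theorem assumes Riemann integrable velocities. The switching step can also be delegated to the Filippov–Ważewski theorem [8], as is done for Young measures in [9].

Our proof never computes $H^*$ or its domain. The inequality that defines $H^*$ already says that, in the direction of the current tracking error, the given system can do as well as the Lax trajectory. We choose a control accordingly, hold it for one time step, and apply Gronwall's inequality. This rule is the extremal shift of Krasovskii and Subbotin [10], and similar estimates underlie Euler approximations of differential inclusions [11], [12]. Counting only the positive part of the cost error follows Blackwell's approachability argument [13]. A related greedy rule, for control-independent stage costs, is suggested without proof in [5, (52)]. The contribution here is to drive the rule directly by the definition of $H^*$, which gives all three formulae from one estimate.

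We obtain the identities $V\equiv W$ under Lipschitz and boundedness assumptions alone. The identities $\vartheta=\varphi$ are **false** if the convexity hypothesis of [1] is read literally, as a condition on velocities and stage costs separately. We prove them under joint convexity. Without it, we prove that they hold exactly when the epigraph identity quoted in [1, Lemmas 1 and 2] holds.

Section II states the problems, and Section III introduces their augmented value functions. Section IV establishes the Lax formulae, and Section V treats the constrained values without convexity. Section VI contains the counterexample and a comparison of proofs, and Section VII concludes.

## II. State-Constrained Optimal Control Problems

Fix an initial time and state $(t,x)\in[0,T]\times\mathbb R^n$. A *path* is a continuous map $X=(\mathrm x,\mathrm y):[t,T]\to\mathbb R^n\times\mathbb R$, where $\mathrm x$ is the state and $\mathrm y$ is the accumulated stage cost. We collect the dynamics $f$ and the stage cost $L$ into $F=(f,L)$.

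Let $\mathcal A$ be the set of Lebesgue measurable controls $\alpha:[t,T]\to A$. Each $\alpha\in\mathcal A$ determines an absolutely continuous path $X^\alpha=(\mathrm x^\alpha,\mathrm y^\alpha)$ by

$$\dot X^\alpha(s)=F(s,\mathrm x^\alpha(s),\alpha(s))\ \text{ a.e.},\qquad X^\alpha(t)=(x,0).\tag{1}$$

The terminal cost is $g$ and the constraint function is $c$. An infimum or minimum over the empty set is $+\infty$.

**Problem 1.** Find

$$\vartheta_1(t,x):=\inf_{\alpha\in\mathcal A}\ \max_{\tau\in[t,T]}\ \mathrm y^\alpha(\tau)+g(\tau,\mathrm x^\alpha(\tau))\tag{2}$$

subject to $c(s,\mathrm x^\alpha(s))\le0$ for $s\in[t,T]$.

**Problem 2.** Find

$$\vartheta_2(t,x):=\inf_{\alpha\in\mathcal A,\ \tau\in[t,T]}\ \mathrm y^\alpha(\tau)+g(\tau,\mathrm x^\alpha(\tau))\tag{3}$$

subject to $c(s,\mathrm x^\alpha(s))\le0$ for $s\in[t,\tau]$.

**Assumption 1 (Regularity).**

1. $A\subset\mathbb R^m$ is nonempty and compact.
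2. $F:[0,T]\times\mathbb R^n\times A\to\mathbb R^{n+1}$ is Borel measurable, and there is a constant $K$ such that, for all values of the arguments,
$$|F(0,0,a)|\le K,\qquad |F(s,x,a)-F(s',x',a)|\le K(|s-s'|+|x-x'|).$$
3. $g,c:[0,T]\times\mathbb R^n\to\mathbb R$ are continuous.

This is weaker than [1, Assumption 1]. There, measurability is tacit, and we read the Lipschitz constants as independent of $a$, as is written out in [5, Assumption 1]. By Gronwall's inequality, the paths $X^\alpha$ are bounded and Lipschitz, uniformly in $\alpha$.

The next condition is assumed only where it is named.

**Condition 1 (Joint convexity).** For every $(s,x)$, the following set is closed and convex:

$$Q(s,x):=\{(f(s,x,a),\ell)\mid a\in A,\ \ell\ge L(s,x,a)\}.$$

**Remark 1.** Item 4 of [1, Assumption 1] asks that $f(s,x,A)$ and $L(s,x,A)$ be compact and convex. If this is read as a hypothesis on the set of pairs $F(s,x,A)$, it implies Condition 1. The joint and separate readings agree when $L$ or $f$ is independent of $a$.

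## III. Value Functions and Hamilton–Jacobi Equations

### A. Augmented value functions

For a path $X$ and $z\in\mathbb R$, put

$$G^z(\tau,X):=\max\Big\{\max_{s\in[t,\tau]}c(s,\mathrm x(s)),\ \mathrm y(\tau)+g(\tau,\mathrm x(\tau))-z\Big\},$$

$$J_1^z(X):=\max_{\tau\in[t,T]}G^z(\tau,X),\qquad J_2^z(X):=\min_{\tau\in[t,T]}G^z(\tau,X).$$

The augmented value functions of [1] are

$$V_i(t,x,z):=\inf_{\alpha\in\mathcal A}J_i^z(X^\alpha),\qquad i=1,2.\tag{4}$$

The inequality $J_i^z(X)\le0$ says that $X$ meets the constraint of Problem $i$ at cost at most $z$. Hence

$$\vartheta_i(t,x)=\inf\{z\mid J_i^z(X^\alpha)\le0\text{ for some }\alpha\in\mathcal A\}.\tag{5}$$

### B. Hamilton–Jacobi equations

Let $\bar H(t,x,p,q):=\sup_{a\in A}(-p\cdot f(t,x,a)+qL(t,x,a))$. Under its Assumption 1, [1] quotes from earlier work that $V_1$ and $V_2$ are the unique viscosity solutions of

$$\max\{c-V_1,\ g-z-V_1,\ \partial_tV_1-\bar H\}=0,$$

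$$\max\{c-V_2,\ \min\{g-z-V_2,\ \partial_tV_2-\bar H\}\}=0.$$

Here $\bar H$ is evaluated at $(t,x,D_xV_i,D_zV_i)$, and the terminal value is $\max\{c,g-z\}$. For time-invariant data, the second equation may be replaced by

$$\max\{c-V_2,\ \partial_tV_2-\max\{0,\bar H\}\}=0.$$

In [1, Theorems 4 and 6], the statement that $W$ is the solution of such an equation is another wording of $V\equiv W$. We prove that identity without using the equations.

## IV. Lax Formulae for the State-Constrained Problems

Section IV-A compares the given system with the Lax system for a general functional. Sections IV-B and IV-C specialize the functional.

### A. Sufficient condition under which two systems have the same value

Define

$$H(s,x,p):=\sup_{a\in A}\big(-p\cdot f(s,x,a)-L(s,x,a)\big),$$

$$H^*(s,x,b):=\sup_{p\in\mathbb R^n}\big(p\cdot b-H(s,x,p)\big).$$

Under Assumption 1, $H$ is finite and continuous. Thus $H^*$ is lower semicontinuous, and in particular Borel.

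**Lemma 1 (Directional inequality).** *Under Assumption 1, if $H^*(s,x,b)<\infty$, then*

$$\inf_{a\in A}\,w\cdot F(s,x,a)\le w\cdot\big(-b,\ H^*(s,x,b)\big)\quad\text{for all }w\in\mathbb R^n\times[0,\infty).\tag{6}$$

**Proof.** In Appendix A.

An integrable function $\beta:[t,T]\to\mathbb R^n$ determines $X^\beta=(\mathrm x^\beta,\mathrm y^\beta)$ by

$$\dot X^\beta(s)=\big(-\beta(s),\ H^*(s,\mathrm x^\beta(s),\beta(s))\big),\qquad X^\beta(t)=(x,0),\tag{7}$$

provided that the last component is integrable. Let $\mathcal B$ be the set of such $\beta$.

**Remark 2.** In [1], that component is only required to be finite, which gives the same class. Indeed, where $H^*$ is finite, (6) with $w=(p,0)$ gives $\inf_a p\cdot(b+f)\le0$. Therefore $H^*=\sup_p\inf_a\,(p\cdot(b+f)+L)$ lies between $\inf_aL$ and $\sup_aL$.

**Theorem 1 (Equality of values).** *Let Assumption 1 hold. Let $J$ be a real functional on paths that is continuous in the uniform norm and satisfies $J(\mathrm x,\mathrm y)\le J(\mathrm x,\tilde{\mathrm y})$ whenever $\mathrm y\le\tilde{\mathrm y}$. Then*

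$$\inf_{\alpha\in\mathcal A}J(X^\alpha)=\min_{\beta\in\mathcal B}J(X^\beta).$$

*The minimum is attained, and the infimum is unchanged if $\alpha$ is restricted to piecewise constant controls.*

**Proof.** In Appendix B.

Joint convexity allows a Lax trajectory to be followed exactly, by the classical argument of Filippov [14].

**Lemma 2 (Exact tracking).** *Under Assumption 1 and Condition 1, for each $\beta\in\mathcal B$ there is $\alpha\in\mathcal A$ with $\mathrm x^\alpha=\mathrm x^\beta$ and $\mathrm y^\alpha\le\mathrm y^\beta$.*

**Proof.** In Appendix C.

### B. Lax formulae for Problems 1 and 2

The Lax formulae $\varphi_1,\varphi_2$ and their augmented value functions $W_1,W_2$ are obtained from Problems 1 and 2 and from (4) by replacing $X^\alpha$, $\alpha\in\mathcal A$, with $X^\beta$, $\beta\in\mathcal B$. Thus

$$W_i(t,x,z)=\inf_{\beta\in\mathcal B}J_i^z(X^\beta),$$

$$\varphi_i(t,x)=\inf\{z\mid J_i^z(X^\beta)\le0\text{ for some }\beta\in\mathcal B\}.\tag{8}$$

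**Theorem 2 (Lax formulae for Problems 1 and 2).** *Under Assumption 1, the following hold for $i=1,2$ and all $(t,x)$.*

1. *$V_i(t,x,z)=W_i(t,x,z)$ for all $z\in\mathbb R$.*
2. *$\varphi_i(t,x)=\min\{z\mid V_i(t,x,z)\le0\}\le\vartheta_i(t,x)$.*
3. *If Condition 1 also holds, then $\vartheta_i(t,x)=\varphi_i(t,x)$.*

**Proof.** In Appendix D.

**Remark 3.** The argument in [1] starts from the epigraph identity $\vartheta_i=\min\{z\mid V_i\le0\}$, quoted as its Lemmas 1 and 2. By part 2, this identity is necessary and sufficient for $\vartheta_i=\varphi_i$ at each $(t,x)$. Part 3 proves it under Condition 1, and Section VI shows that it can fail under separate convexity.

### C. Lax formula for the time-invariant Problem 2

Suppose that $f,L,g,c$ do not depend on time, and let $H_2^{\rm TI}:=\max\{0,H\}$. Define $X_{\rm TI}^\beta$ and $\mathcal B_{\rm TI}$ as in (7), with the conjugate of $H_2^{\rm TI}$ in place of $H^*$. The third formula has a fixed terminal time:

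$$\varphi_2^{\rm TI}(t,x):=\inf_{\beta\in\mathcal B_{\rm TI}}\ \mathrm y_{\rm TI}^\beta(T)+g(\mathrm x_{\rm TI}^\beta(T))$$

subject to $c(\mathrm x_{\rm TI}^\beta(s))\le0$ for $s\in[t,T]$. Its augmented value function is

$$W_2^{\rm TI}(t,x,z):=\inf_{\beta\in\mathcal B_{\rm TI}}G^z(T,X_{\rm TI}^\beta).$$

**Theorem 3 (Lax formula for the time-invariant Problem 2).** *For time-invariant data satisfying Assumption 1,*

$$V_2\equiv W_2\equiv W_2^{\rm TI},\qquad \varphi_2\equiv\varphi_2^{\rm TI}.$$

*If Condition 1 also holds, then $\vartheta_2\equiv\varphi_2\equiv\varphi_2^{\rm TI}$.*

**Proof.** In Appendix E.

## V. Analysis Without Convexity

Without Condition 1, the Lax formulae solve the given problems up to an arbitrarily small change in the constraint. For $\epsilon\in\mathbb R$, let $\vartheta_i^\epsilon$ and $\varphi_i^\epsilon$ be the values obtained when $c\le0$ is replaced by $c\le\epsilon$.

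**Corollary 1 (Perturbed constraints).** *Under Assumption 1, for $i=1,2$ and each fixed $(t,x)$,*

$$\varphi_i(t,x)=\lim_{\epsilon\downarrow0}\vartheta_i^\epsilon(t,x),$$

*and $\vartheta_i^\epsilon(t,x)=\varphi_i^\epsilon(t,x)$ for all but countably many $\epsilon\in\mathbb R$.*

**Proof.** In Appendix F.

**Remark 4.** The fixed-horizon paper [5] takes this limit as the definition of the constrained value. With that definition, all three Lax formulae hold under Assumption 1 alone.

## VI. Example and Discussion

### A. Separate convexity is not sufficient

We adapt an example with $A=\{-1,1\}$ from [5, Section II] so that every item of [1, Assumption 1] holds as written. Take $n=m=1$, $T=1$, $(t,x)=(0,0)$, and

$$A=[-1,1],\qquad f=a,\qquad L=\cos\pi a,\qquad g=0,\qquad c(x)=|x|.$$

The data are Lipschitz, the costs are bounded below, and $f(A)=L(A)=[-1,1]$.

The constraint on $[0,\tau]$ forces $\alpha=0$ a.e. there, so $\mathrm y^\alpha(\tau)=\tau$. Hence

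$$\vartheta_1=1,\qquad\vartheta_2=0.$$

Here $H(p)=H_2^{\rm TI}(p)=|p|+1$, so $H^*(b)=-1$ for $|b|\le1$. In the Lax formulae, the constraint on $[0,\tau]$ forces $\beta=0$ a.e. there, so $\mathrm y^\beta(\tau)=-\tau$. Hence

$$\varphi_1=0,\qquad\varphi_2=\varphi_2^{\rm TI}=-1.$$

Thus each of the three Lax values is strictly below the value of the given problem. By Theorem 2, the two epigraph identities fail as well.

### B. Discussion

Table I lists what each derivation needs. The present proof uses no result of [1], and it does not invoke a relaxation theorem, an existence theorem for optimal controls, or a comparison principle. Separation and measurable selection enter only in Lemma 2, which replaces the epigraph identity that [1] quotes from earlier work.

**Table I. Ingredients of the derivations**

| Derivation | Ingredients |
|---|---|
| [1] | HJ equations for $V$ and $W$, uniqueness, semidifferentials of $V$, domains of the conjugates, biconjugation, epigraph identities |
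| [5], fixed horizon | Biconjugation, finite convex decomposition of $H^*$, chattering estimate, epigraph identity of [3] |
| [7], fixed horizon | Lagrangian representation theorem, penalization, uniqueness of constrained viscosity solutions |
| Via relaxation theory [8] | Epigraph of $H^*$ as a convex hull, Filippov–Ważewski theorem, compactness of relaxed trajectories, measurable selection |
| This paper | Definition of $H^*$, Gronwall, Arzelà–Ascoli; also Lemma 2 for $\vartheta=\varphi$ under Condition 1 |

## VII. Conclusion and Future Work

One tracking estimate and one passage to the limit give the three identities $V\equiv W$ of [1] under Assumption 1. The constrained values agree under joint convexity, while separate convexity does not suffice. The discretized problems and numerical algorithms of [1] are not revisited here. The rule in Appendix B uses one control value per time step, and its numerical performance remains to be studied.

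## Appendix

### A. Proof of Lemma 1

For $w=(p,1)$, (6) reads $-H(s,x,p)\le-p\cdot b+H^*(s,x,b)$, which holds by the definition of $H^*$. Both sides of (6) are positively homogeneous in $w$. They are also continuous in $w$, because $F(s,x,A)$ is bounded. So (6) extends to $\mathbb R^n\times(0,\infty)$, and then to its closure. ∎

### B. Proof of Theorem 1

(i) *For each $\beta\in\mathcal B$, the infimum of $J(X^\alpha)$ over piecewise constant $\alpha$ is at most $J(X^\beta)$.*

Write $X=(\mathrm x,\mathrm y)$ for $X^\beta$, and $u^+=\max\{u,0\}$. For a control $\alpha$, define

$$e(s):=\big(\mathrm x^\alpha(s)-\mathrm x(s),\ (\mathrm y^\alpha(s)-\mathrm y(s))^+\big),\qquad R(s,a):=e(s)\cdot F(s,\mathrm x(s),a).$$

Both factors of $R$ are bounded and equicontinuous in $s$, uniformly in $\alpha$ and $a$. Given $\epsilon>0$, we can therefore fix a grid $t=t_0<\dots<t_N=T$ such that, for every $\alpha$ and $a$,

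$$|R(s,a)-R(t_k,a)|\le\epsilon\quad\text{for }s\in[t_k,t_{k+1}].$$

The function $R(t_k,\cdot)$ depends only on the control before $t_k$. So we may define $\alpha$ recursively by $\alpha=a_k$ on $[t_k,t_{k+1})$, where

$$R(t_k,a_k)\le\inf_{a\in A}R(t_k,a)+\epsilon.$$

The last two displays and Lemma 1, with $w=e(s)$, give

$$R(s,\alpha(s))\le\inf_{a\in A}R(s,a)+3\epsilon\le e(s)\cdot\dot X(s)+3\epsilon\quad\text{a.e.}$$

The function $(u^+)^2$ is $C^1$ with derivative $2u^+$. Hence $|e|^2$ is absolutely continuous and, almost everywhere,

$$\begin{aligned}
\frac12\frac{d}{ds}|e|^2&=e\cdot\big(F(s,\mathrm x^\alpha,\alpha)-\dot X\big)\\
&\le e\cdot\big(F(s,\mathrm x^\alpha,\alpha)-F(s,\mathrm x,\alpha)\big)+3\epsilon\\
&\le K|e|^2+3\epsilon.
\end{aligned}$$

Since $e(t)=0$, Gronwall's inequality yields $|e|^2\le6\epsilon T\exp(2KT)$ on $[t,T]$. Finally, $X+e=(\mathrm x^\alpha,\max\{\mathrm y^\alpha,\mathrm y\})$, so $J(X^\alpha)\le J(X+e)$. The right side tends to $J(X)$ as $\epsilon\to0$.

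(ii) *Some $\beta\in\mathcal B$ satisfies $J(X^\beta)\le\inf_{\alpha\in\mathcal A}J(X^\alpha)$.*

We use the standard device of passing to the limit in Hamiltonian inequalities (cf. [15]). By Arzelà–Ascoli, some minimizing sequence $X^{\alpha_j}$ converges uniformly to a Lipschitz path $X=(\mathrm x,\mathrm y)$. By continuity, $J(X)=\inf_\alpha J(X^\alpha)$. For $p\in\mathbb R^n$, consider

$$s\longmapsto p\cdot\mathrm x(s)+\mathrm y(s)+\int_t^sH(\sigma,\mathrm x(\sigma),p)\,d\sigma.\tag{9}$$

With $X^{\alpha_j}$ in place of $X$, this function has derivative $p\cdot f+L+H\ge0$ a.e., so it is nondecreasing. Since $H$ is continuous, the limit (9) is nondecreasing too.

Put $\beta=-\dot{\mathrm x}$. Differentiating (9) shows that, outside one null set,

$$p\cdot\beta(s)-H(s,\mathrm x(s),p)\le\dot{\mathrm y}(s)$$

for all rational $p$, and hence for all $p$. Therefore

$$-H(s,\mathrm x(s),0)\le H^*(s,\mathrm x(s),\beta(s))\le\dot{\mathrm y}(s)\quad\text{a.e.}$$

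Thus $\beta\in\mathcal B$, $\mathrm x^\beta=\mathrm x$, and $\mathrm y^\beta\le\mathrm y$. It follows that $J(X^\beta)\le J(X)$.

Statements (i) and (ii) together give the theorem. ∎

### C. Proof of Lemma 2

(i) Let $v(s)$ be the right side of the differential equation (7), and suppose that it is finite. If $v(s)\notin Q:=Q(s,\mathrm x^\beta(s))$, strict separation gives $w$ with

$$w\cdot v(s)<\inf_{q\in Q}w\cdot q\le\inf_{a\in A}w\cdot F(s,\mathrm x^\beta(s),a).$$

Since $Q$ contains upward vertical rays, the last coordinate of $w$ is nonnegative. This contradicts Lemma 1. Hence $v(s)\in Q(s,\mathrm x^\beta(s))$ a.e.

(ii) We use the Jankov–von Neumann selection theorem in the following form [16, Theorems 18.1 and 21.10]. If a Borel set $S\subset[t,T]\times A$ has a nonempty section at almost every $s$, then some Lebesgue measurable $\alpha:[t,T]\to A$ satisfies $(s,\alpha(s))\in S$ a.e.

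Choose Borel representatives of $\beta$ and $\dot{\mathrm y}^\beta$. By (i), the theorem applies to

$$S=\{(s,a)\mid f(s,\mathrm x^\beta(s),a)=-\beta(s),\ \ L(s,\mathrm x^\beta(s),a)\le\dot{\mathrm y}^\beta(s)\}.$$

For the resulting $\alpha$, uniqueness in (1) gives $\mathrm x^\alpha=\mathrm x^\beta$, and integration gives $\mathrm y^\alpha\le\mathrm y^\beta$. ∎

### D. Proof of Theorem 2

(i) The function $G^z$ is nondecreasing in $\mathrm y$. If $X_j\to X$ uniformly, then $G^z(\cdot,X_j)\to G^z(\cdot,X)$ uniformly, because $g$ and $c$ are uniformly continuous on compact sets. So $J_1^z$, $J_2^z$, and $G^z(T,\cdot)$ satisfy the hypotheses of Theorem 1. This gives $V_i=W_i$, and the infimum defining $W_i$ is attained.

(ii) By attainment, the set in (8) equals $\{z\mid V_i(t,x,z)\le0\}$. It is closed because $V_i$ is 1-Lipschitz in $z$. It is bounded below because the paths $X^\alpha$ are uniformly bounded. It also contains the set in (5). This proves part 2.

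(iii) Under Condition 1, Lemma 2 shows that the set in (8) is contained in the set in (5). Hence $\vartheta_i\le\varphi_i$, and equality follows from (ii). ∎

### E. Proof of Theorem 3

(i) We use a freezing control, as in [4]. Adjoin a point $a_0\notin A$ to $A$ and set $F(\cdot,a_0)=0$. The enlarged system satisfies Assumption 1, and its Hamiltonian is $\max\{0,H\}=H_2^{\rm TI}$. Theorem 1, applied to this system and $J=G^z(T,\cdot)$, shows that the infimum defining $W_2^{\rm TI}$ is attained and that

$$W_2^{\rm TI}(t,x,z)=\inf_{\hat\alpha}G^z(T,X^{\hat\alpha}).$$

Here $\hat\alpha$ may range over all controls of the enlarged system, or only over the piecewise constant ones.

(ii) Given $\alpha\in\mathcal A$ and $\tau\in[t,T]$, let $\hat\alpha$ equal $\alpha$ before $\tau$ and $a_0$ afterwards. Then

$$G^z(T,X^{\hat\alpha})=G^z(\tau,X^\alpha),\tag{10}$$

so $W_2^{\rm TI}\le V_2$.

Conversely, let $\hat\alpha$ be piecewise constant. Delete the finitely many intervals on which it equals $a_0$, and concatenate the rest. This gives an $A$-valued control $\alpha$ on some $[t,\tau)$, which we extend to $[t,T]$ by a constant. By time invariance, $X^\alpha|_{[t,\tau]}$ and $X^{\hat\alpha}$ have the same range and the same endpoint. Thus (10) holds again, and $V_2\le W_2^{\rm TI}$.

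(iii) By attainment and (ii),

$$\varphi_2^{\rm TI}=\inf\{z\mid W_2^{\rm TI}\le0\}=\inf\{z\mid V_2\le0\}.$$

The remaining assertions now follow from Theorem 2. ∎

### F. Proof of Corollary 1

(i) For $\epsilon'<\epsilon$, we claim that

$$\varphi_i^\epsilon\le\vartheta_i^\epsilon\le\varphi_i^{\epsilon'}.\tag{11}$$

The first inequality is part 2 of Theorem 2 for $c-\epsilon$. For the second, we may assume that $z=\varphi_i^{\epsilon'}$ is finite. Apply the same part to $c-\epsilon'$. For each $\gamma\in(0,\epsilon-\epsilon')$, it gives a control, and a terminal time if $i=2$, with $c\le\epsilon'+\gamma$ and cost at most $z+\gamma$. Hence $\vartheta_i^\epsilon\le z$.

(ii) By (11), the open intervals $(\varphi_i^\epsilon,\vartheta_i^\epsilon)$ are pairwise disjoint. So at most countably many are nonempty.

(iii) As $\epsilon\downarrow0$, the values $\vartheta_i^\epsilon$ increase to a limit, which is at most $\varphi_i$ by (11). If $z$ exceeds this limit, then $V_i(t,x,z)\le\epsilon$ for every $\epsilon>0$. Hence $\varphi_i\le z$ by Theorem 2, and the limit equals $\varphi_i$. ∎
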